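\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}
\title{Split Coherence and Minimal Sample Size\\ for Grouped Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a design with $p$ groups of $T$ predictors, Mougeot, Picard and Tribouley split the coherence into a between-tasks part $\gamma_{BT}$ and a between-groups part $\gamma_{BG}$. We ask how many observations are needed to have $\gamma_{BT}\le a$ and $\gamma_{BG}\le b$, where $a\le b$. Up to a factor $b^{-o(1)}\log(1/a)$, the answer is
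$$\min\Big\{pT,\ \frac{T\log p}{b^2},\ \frac{\log T}{a^2}+\frac{\log p}{ab}\Big\}.$$
The mixed term $\log p/(ab)$ is reached by a sign design built on a forest. This design can be polynomially smaller than both the random design and the block diagonal multi-task design. The lower bound is a rank inequality which can exceed the bounds of Welch and Alon by a polynomial factor, and it applies to any estimator with the corresponding coordinatewise guarantee. We deduce that the multi-task design is nearly optimal for the index $T\gamma_{BT}+\gamma_{BG}$. It is not optimal for the index $T\gamma_{BT}^2+\gamma_{BG}^2$, whose sample size has the exact order $T+\sqrt T\log p$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

We work with the regression model
\begin{equation}\label{model}
Y=X\beta+W,
\end{equation}
where $Y\in\R^n$ is observed, $W$ is a noise, and the $k$ columns of $X$ have unit norm, $k$ being much larger than $n$. Many guarantees for sparse estimation are stated through the coherence $\gamma$, the largest absolute scalar product between two distinct columns. The price of a small coherence is well understood. For $\gamma\le1/10$ and $k\ge\gamma^{-2}$, the least possible number of observations satisfies
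\begin{equation}\label{classical}
\frac{c\log k}{\gamma^2\log(1/\gamma)}\ \le\ n\ \le\ \Big\lceil\frac{4\log k}{\gamma^2}\Big\rceil .
\end{equation}
The lower bound comes from \citet{Welch} and \citet{Alon}, and random signs give the upper bound.

For grouped predictors, \citet{MPT} refine this indicator. A predictor is labelled $(j,t)$, where $j\le p$ is its group and $t\le T$ is its rank in the group, called its task. The coherence is then divided into $\gamma_{BT}$, for pairs with different tasks, and $\gamma_{BG}$, for pairs with the same task. Their block thresholding procedure GR-LOL is governed by
\begin{equation}\label{indices}
\tau^*=T\gamma_{BT}+\gamma_{BG}\qquad\text{and}\qquad r^*=T\gamma_{BT}^2+\gamma_{BG}^2,
\end{equation}
and their grouping strategy BRG tries to make $\gamma_{BT}$ much smaller than $\gamma_{BG}$. This raises a question about the designs themselves: \emph{how many observations are needed to have $\gamma_{BT}\le a$ and $\gamma_{BG}\le b$, when $a$ is much smaller than $b$?}

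Two designs come to mind. One may ignore the tasks and ask for coherence $a$, which costs about $\log k/a^2$ observations. One may instead give each task its own observations, which costs about $T\log p/b^2$. The classical lower bounds are far from both. For instance, if $a=b^2$ and $T=\log p=b^{-2}$, both designs have size $b^{-6}$, while the bounds of Welch and Alon give $b^{-4}$. We shall see that the right value is $b^{-5+o(1)}$.

Coherence with two parameters has been studied before. \citet{Sarwate} proves a second moment trade-off between the autocorrelation and the cross-correlation of sequences. \citet{KDB} study pairs of dictionaries, and \citet{FM} study mutually unbiased equiangular tight frames. In these last two works the vectors are \emph{less} correlated inside a family than overall, which is the opposite of our regime. \citet{CTX} bound the block coherence, a different indicator based on spectral norms. Codes with two minimum distances appear in unequal error protection (see \citealp{LinLin}). We know of no earlier result giving the dependence on $\log p$ when $a\ll b$.

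Our contributions are the following.

$\bullet$ {\bf A new design.} We construct a design with entries $\pm n^{-1/2}$, called TREE, for which $n$ is about $\log T/a^2+\log p/(ab)$. Its analysis rests on a critical branching process.

$\bullet$ {\bf A matching lower bound.} We prove that the best of the orthonormal, multi-task and TREE designs is always optimal, up to a factor $b^{-o(1)}\log(1/a)$. The bound holds for the rank of matrices which need not be symmetric. It therefore constrains every estimator, and not only those analysed through the coherence.

$\bullet$ {\bf The indices of GR-LOL.} We determine how small $\tau^*$ and $r^*$ can be. The two answers differ, and the first one limits what any grouping strategy can achieve.

Section~\ref{sec:model} contains the notation and three elementary designs, and Section~\ref{sec:tree} describes TREE. The main results are in Section~\ref{sec:results} and their consequences for grouping in Section~\ref{sec:boost}. Section~\ref{sec:proofs} contains the proofs, with four lemmas postponed to the Appendix.

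\section{Assumptions on the design and examples}\label{sec:model}

The letters $c,C$ denote positive absolute constants, $\|\cdot\|_F$ is the Frobenius norm, and $\log$ is the natural logarithm.

\subsection{Grouping}

The $k=pT$ columns of $X$ are indexed by the pairs $\ell=(j,t)$, with $1\le j\le p$ and $1\le t\le T$. With $\Gamma=X^\top X$, put
$$\gamma_{BT}=\max_{t\ne t'}\max_{j,j'}|\Gamma_{(j,t)(j',t')}|,\qquad
\gamma_{BG}=\max_t\max_{j\ne j'}|\Gamma_{(j,t)(j',t)}| .$$
Let $n^*(a,b)$ be the least $n$ for which some $n\times k$ design with unit columns has $\gamma_{BT}\le a$ and $\gamma_{BG}\le b$.

A real $k\times k$ matrix $M$, not necessarily symmetric, is called \emph{admissible} if
$$M_{\ell\ell}=1,\qquad |M_{(j,t)(j',t)}|\le b\ \text{ for } j\ne j',\qquad |M_{(j,t)(j',t')}|\le a\ \text{ for } t\ne t' .$$
A lower bound on the rank of all admissible matrices is a lower bound on $n^*(a,b)$.

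\subsection{Assumptions}

Unless otherwise stated, we assume
$$(A):\qquad p\ge2,\quad T\ge2,\quad 0<a\le b\le1/10 .$$
The noise $W$ has independent $\mathcal N(0,\sigma^2)$ coordinates; it appears only in Theorem~\ref{th:est}. If the groups have unequal sizes, our lower bounds apply by restriction to any $p$ groups with at least $T$ elements each.

\subsection{Specific designs. Examples}

\subsubsection{Random design}\label{sec:random}
Draw $k$ independent uniform vectors in $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, the coherence exceeds $\gamma$ with probability less than $k^2e^{-n\gamma^2/2}$. So coherence at most $\gamma$ is possible as soon as $n\ge4\log k/\gamma^2$.

\subsubsection{Multi-task design}\label{sec:multi}
Take $X$ block diagonal, with $T$ blocks equal to a design with $p$ columns and coherence at most $b$. Then $\gamma_{BT}=0$. Taking the orthonormal design into account as well, we get
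\begin{equation}\label{trivial}
n^*(a,b)\le\min\big\{k,\ T\lceil4\log p/b^2\rceil\big\}.
\end{equation}

\subsubsection{Line design}\label{sec:lines}
Tasks may also share a few observations. We use the device of \citet{FMT}, which places a small frame on each set of a combinatorial design (see also \citealp{DeVore}).

Assume $T\le a^{-2}$, and choose a prime $Q\in[1/a,2/a]$. Give each task its own line in the affine plane over $\Z_Q$. Let $n_0$ be the least multiple of $Q$ with $n_0\ge4\log p/b^2$, and take $p$ vectors of $\{\pm n_0^{-1/2}\}^{n_0}$ with coherence at most $b$. Attach $n_0/Q$ observations to each point of the plane. To form column $(j,t)$, cut the $j$th vector into $Q$ equal pieces and put them on the $Q$ points of line $t$.

Each piece has squared norm $1/Q$ and two lines share at most one point, so $\gamma_{BT}\le1/Q\le a$. Since $n=Qn_0$,
\begin{equation}\label{lines}
n^*(a,b)\le\frac4{a^2}+\frac{8\log p}{ab^2}\qquad\text{if }T\le a^{-2}.
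\end{equation}

\section{TREE: a design built on a forest}\label{sec:tree}

In the line design, two tasks share a fraction $a$ of their observations, and on the shared part their columns may be perfectly aligned. To gain a factor $b$, we let them share a fraction of about $a/b$. On that part, \emph{every} pair of columns must then have correlation at most about $b$. Independent signs cannot achieve this, because the shared part is too small for a union bound over $p^2$ pairs. The construction below enforces it for all pairs at once.

Fix two powers of two $d\ge2$ and $Q\ge1$, and two integers $h,N_0\ge1$.

\begin{description}
\item[Plant the forest.] Take $N_0$ complete $d$-ary trees of depth $h$. They have $N=N_0d^h$ leaves in total.

\item[Label the vertices.] Each task $t$ draws a label $s_t(v)$ at every vertex $v$. This label is uniform on $\Z_Q$ if $v$ is a root, and uniform on $\Z_d$ otherwise. Each group $j$ draws a label $g_j(v)$, uniform on $\Z_d$, at every vertex which is not a leaf. All labels are independent.

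\item[Read a symbol at each leaf.] Let $v_0,v_1,\dots,v_h$ be the path from a root to a leaf. At this leaf, predictor $(j,t)$ receives the symbol
\begin{equation}\label{symbol}
\big(s_t(v_0),\ s_t(v_1)+g_j(v_0),\ \dots,\ s_t(v_h)+g_j(v_{h-1})\big)\in\Z_Q\times\Z_d^h .
\end{equation}

\item[Form the columns.] Index the rows of a Hadamard matrix of order $Qd^h$ by the symbols. Column $(j,t)$ is the concatenation of the rows indexed by its $N$ symbols, divided by $\sqrt n$, where $n=NQd^h$.
\end{description}

The last step is the usual passage from a code to an incoherent matrix (see \citealp{KS,NNW}). It gives
\begin{equation}\label{agree}
\Gamma_{\ell\ell'}=\frac1N\,\#\{\text{leaves at which $\ell$ and $\ell'$ have the same symbol}\}.
\end{equation}

The important feature of \eqref{symbol} is that a group label shifts all the children of a vertex by the same amount, whereas the task labels vary from child to child. For two different tasks, any choice of shifts keeps only a few children of a typical vertex in agreement. For two groups in the same task, the children agree all together with probability $1/d$, so the agreements form a critical branching process. The idea was suggested by AND--OR trees, which have very many minterms and maxterms although each minterm meets each maxterm exactly once (see \citealp{KLNSW}).

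\section{Results}\label{sec:results}

\subsection{Minimal sample size}

Put
$$\Phi=\min\Big\{k,\ \frac{T\log p}{b^2},\ \frac{\log T}{a^2}+\frac{\log p}{ab}\Big\},\qquad
K(b)=\exp\Big(C\sqrt{\log(1/b)\,\log\log(1/b)}\Big),$$
where $C$ is a large enough absolute constant.

\begin{theorem}\label{th:upper}
Under $(A)$, the parameters of TREE can be chosen so that
$$n\le K(b)\Big(\frac{\log T}{a^2}+\frac{\log p}{ab}\Big)$$
and so that, with positive probability, $\gamma_{BT}\le a$ and $\gamma_{BG}\le b$.
\end{theorem}

\begin{theorem}\label{th:lower}
Assume $(A)$, and put $\mu=1+\log p/\log(1/b)$ and $\mu'=1+\log T/\log(1/a)$. Every admissible matrix $M$ satisfies
$$\rank M\ \ge\ c\,\min\Big\{k,\ \frac{T\mu}{b^2},\ \frac{\mu'}{a^2}+\frac{\mu}{ab}\Big\}.$$
\end{theorem}

Together with \eqref{trivial}, the two theorems answer our question:
\begin{equation}\label{main}
\frac{c\,\Phi}{\log(1/a)}\ \le\ n^*(a,b)\ \le\ K(b)\,\Phi .
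\end{equation}

\subsection{Comments}

\begin{description}
\item[Saturation of the tasks.] Suppose that $\log p$ is large. Each of the first $b/a$ tasks costs about $\log p/b^2$ observations, as if the tasks had to be exactly orthogonal. All further tasks together add only about $\log T/a^2$, whatever the value of $p$.

\item[The remaining gap.] The ratio between the two sides of \eqref{main} depends on neither $p$ nor $T$, and it is smaller than any power of $1/a$ as $a\to0$. A logarithmic gap is already present in \eqref{classical}. We do not know whether $K(b)$ can be replaced by a power of $\log(1/b)$. The term $\log p/(ab)$ matters when $\log p$ is large compared with these factors, that is, in very high dimension.

\item[Binary codes.] TREE is a binary code whose relative distance is at least $(1-a)/2$ between tasks and at least $(1-b)/2$ inside a task. When $\log p\ge(b/a)\log T$, its rate $\log p/n$ is at least $ab/(2K(b))$. The designs of Sections~\ref{sec:random} and~\ref{sec:multi} give rates of order $a^2$ and $b^2/T$.
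\end{description}

\subsection{A specific example: polynomial scales}

Let $x\to\infty$, with $a=x^{-\alpha}$, $b=x^{-\alpha'}$, $T\asymp x^{\theta}$ and $\log p\asymp x^{\lambda}$, where $\alpha\ge\alpha'>0$ and $\theta,\lambda>0$. Then \eqref{main} gives the exact exponent:
$$\frac{\log n^*(a,b)}{\log x}\ \longrightarrow\ \min\big\{\theta+\lambda+2\alpha',\ \max\{2\alpha,\ \lambda+\alpha+\alpha'\}\big\}.$$
The example of the Introduction is $\alpha'=1$, $\alpha=\theta=\lambda=2$. The limit is then $5$, while the random, multi-task and line designs all give $6$.

\subsection{Arbitrary estimators}

The split coherence controls the interference in the statistics $R=X^\top Y$, on which the first step of GR-LOL is based. For $\ell=(j,t)$, define the seminorm
$$\|\beta\|_{(\ell)}=b\sum_{j'\ne j}|\beta_{(j',t)}|+a\sum_{t'\ne t}\sum_{j'}|\beta_{(j',t')}| .$$
If $\gamma_{BT}\le a$ and $\gamma_{BG}\le b$, then $E|R_\ell-\beta_\ell|\le\|\beta\|_{(\ell)}+\sigma$. For $a=b$ and $\sigma=0$, this is the point query guarantee studied by \citet{NNW}. The next result shows that no other design or estimator gives this guarantee with substantially fewer observations.

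\begin{theorem}\label{th:est}
Assume $(A)$ and let $X$ be any $n\times k$ matrix. Suppose that there are an estimator $\hat\beta$ in model \eqref{model} and a constant $\rho<\infty$ such that
$$E|\hat\beta_\ell-\beta_\ell|\le\|\beta\|_{(\ell)}+\rho\qquad\text{for all $\ell$ and all }\beta\in\R^k .$$
Then $n\ge c\,\Phi/\log(1/a)$.
\end{theorem}

\section{Limits on boosting the rates by grouping}\label{sec:boost}

\subsection{The index $\tau^*$}

\begin{corollary}\label{cor:tau}
Let $T\ge2$ and $p\ge n\ge2$. Every design with $\tau^*\le1/10$ satisfies
$$(\tau^*)^2\ \ge\ \frac{T\log p}{180\,n\log n}.$$
If $n\ge T$, some multi-task design has $(\tau^*)^2\le8T\log p/n$.
\end{corollary}

When the predictors are normalized by the number of observations, the risk bound of \citet{MPT} is a power of
$$\frac{T\vee\log p}{n}\vee(\tau^*)^2 .$$
The first term, in which $T$ and $\log p$ are not multiplied, is the gain expected from grouping. By Corollary~\ref{cor:tau}, the second term restores their product, up to a factor $\log n$. This is a limit of the index $\tau^*$; it is not a lower bound on the risk of GR-LOL.

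The strategy BRG looks for a grouping with $T\gamma_{BT}\le\gamma_{BG}=\gamma$, so that $\tau^*\le2\gamma$. If $\gamma\le1/20$ and $p\ge n$, this forces
$$T\le720\,\gamma^2\,n\log n/\log p .$$
On a design with coherence of order $\sqrt{\log p/n}$, no algorithm can meet this target with groups of size larger than a constant times $\log n$.

\subsection{The index $r^*$}

\begin{corollary}\label{cor:r}
Let $T\ge2$, $0<\nu\le1/10$ and $p\ge\nu^{-2}$. Let $n_r$ be the least number of observations of a design with $r^*\le\nu^2$. Then
$$\frac c{\nu^2}\Big(T+\frac{\sqrt T\log p}{\log(1/\nu)}\Big)\le n_r\le
\frac1{\nu^2}\min\Big\{8T+\frac{23\sqrt T\log p}{\nu},\ 2K\big(\tfrac{\nu}{\sqrt2}\big)\big(T\log T+\sqrt T\log p\big)\Big\}.$$
In particular, for fixed $\nu$, we have $n_r\asymp T+\sqrt T\log p$.
\end{corollary}

The random and multi-task designs use about $T\log p$ observations for this purpose. They therefore lose a factor of order $\min(\sqrt T,\log p)$.

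\section{Proofs}\label{sec:proofs}

\subsection{Agreements on one tree}

The first two lemmas concern a complete $d$-ary tree of depth $h$. All four lemmas of this section are proved in the Appendix.

\begin{lemma}\label{lem:same}
Declare each vertex open with probability $1/d$, independently. Let $Z$ be the number of leaves all of whose strict ancestors are open. For $\lambda=1/(4dh)$, we have $Ee^{\lambda Z}\le e^{2\lambda}$.
\end{lemma}

\begin{lemma}\label{lem:cross}
Give the vertices other than the root independent labels $\Delta(u)$, uniform on $\Z_d$. Put $V=1$ at the leaves and, at every other vertex $v$,
$$V(v)=\max_{z\in\Z_d}\ \sum_{u\text{ child of }v}\I\{\Delta(u)=z\}\,V(u).$$
With $\Lambda=(\log_2(ed))^h$, we have $E\,2^{V(\mathrm{root})/\Lambda}\le2$.
\end{lemma}

\subsection{Rank inequalities}

The space of homogeneous polynomials of degree $m$ in $D$ variables has dimension
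\begin{equation}\label{dim}
\binom{D+m-1}{m}\le\big(e(1+D/m)\big)^m .
\end{equation}
The following lemma is the classical tool of \citet{Welch} and \citet{Alon}.

\begin{lemma}\label{lem:trace}
Let $A$ be a real square matrix of rank at most $D$. Then $(\tr A)^2\le D\|A\|_F^2$. Moreover, for every integer $m\ge1$,
$$\Big(\sum_i|A_{ii}|^m\Big)^2\le\big(e(1+D/m)\big)^m\sum_{i,j}A_{ij}^{2m}.$$
\end{lemma}

For an admissible matrix of rank at most $n$, and any $a,b\ge0$, the first inequality gives
\begin{equation}\label{welch}
\frac1n\le\frac1k+\frac{b^2}T+a^2 .
\end{equation}
We also need to know that a perturbed identity is far from the matrices of low rank in nuclear norm.

\begin{lemma}\label{lem:tail}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<b\le1/10$, let $m\ge1$ be an integer with $p\ge b^{-2m}$, and put $D=\lfloor m/(100b^2)\rfloor$. Let $A$ be a $p\times p$ matrix with unit diagonal whose other entries are bounded by $b$ in absolute value. Then the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $A/p$ satisfy $\sum_{i>D}\sigma_i\ge\varepsilon_0$.
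\end{lemma}

In the next two propositions, $M$ is admissible with rank $n$, we have $0<a\le b\le1/10$, and $m\ge1$ is an integer with $p\ge b^{-2m}$. The value $T=1$ is allowed.

\begin{proposition}\label{prop:product}
With $S=\min\{T,\lceil b/(3a)\rceil\}$, we have $n\ge Sm/(30b^2)$.
\end{proposition}

\begin{proof}
Entrywise powers of $M$ would retain only the $m$th root of $S$. We use instead products of powers, with one factor from each of the first $S$ tasks.

Write $M_{\ell\ell'}=\langle y_\ell,x_{\ell'}\rangle$ with vectors of $\R^n$. For $J,J'\in\{1,\dots,p\}^S$, let $M_{JJ'}$ be the $S\times S$ matrix with entries $M_{(J_t,t)(J'_s,s)}$. Put $\eta=(S-1)a\le b/3$, and let $\|\cdot\|_\infty$ denote the largest $\ell_1$ norm of a row. Since $\|M_{JJ}-I\|_\infty\le\eta$, the matrix $M_{JJ}$ is invertible and $\|M_{JJ}^{-1}-I\|_\infty\le\eta/(1-\eta)$. Also $\|M_{JJ'}\|_\infty\le1+\eta$. Hence the matrix $A^{JJ'}=M_{JJ}^{-1}M_{JJ'}$ satisfies
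\begin{equation}\label{rows}
\sum_s|A^{JJ'}_{ts}|\le|M_{(J_t,t)(J'_t,t)}|+\eta+\frac{\eta(1+\eta)}{1-\eta}\le
\begin{cases}2b&\text{if }J_t\ne J'_t,\\ 2&\text{if }J_t=J'_t.\end{cases}
\end{equation}
Here we used $\eta+\eta(1+\eta)/(1-\eta)=2\eta/(1-\eta)\le b$.

Define a homogeneous polynomial of degree $Sm$ on $\R^n$ by
$$F_J(z)=\prod_{t=1}^S\Big\langle\sum_{s=1}^S(M_{JJ}^{-1})_{ts}\,y_{(J_s,s)},\ z\Big\rangle^m .$$
Let $G_{JJ'}$ be the coefficient of $(u_1\cdots u_S)^m$ in
$$F_J\Big(\sum_su_s\,x_{(J'_s,s)}\Big)=\prod_{t=1}^S\Big(\sum_sA^{JJ'}_{ts}u_s\Big)^m .$$
The number $G_{JJ'}$ is the value at $F_J$ of a linear form which depends only on $J'$. By \eqref{dim},
$$\rank G\le\big(e(1+n/(Sm))\big)^{Sm}.$$

Since $A^{JJ}=I$, we have $G_{JJ}=1$ and $\tr G=p^S$. Moreover $|G_{JJ'}|\le\prod_t(\sum_s|A^{JJ'}_{ts}|)^m$. Using \eqref{rows} and $2^{2m}\le p(2b)^{2m}$, we get
$$\|G\|_F^2\le p^S\big[(p-1)(2b)^{2m}+2^{2m}\big]^S\le p^{2S}\big[2(2b)^{2m}\big]^S\le p^{2S}(8b^2)^{Sm}.$$
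Lemma~\ref{lem:trace} gives $\rank G\ge(8b^2)^{-Sm}$. Comparing the two bounds on $\rank G$, we obtain
$$\frac n{Sm}\ge\frac1{8eb^2}-1\ge\frac1{30b^2}. \qedhere$$
\end{proof}

\begin{proposition}\label{prop:flat}
We have $n\ge c\min\{Tm/b^2,\ 1/a^2\}$.
\end{proposition}

\begin{proof}
Take $D$ as in Lemma~\ref{lem:tail}, so that $D\ge m/(200b^2)$. Let $M^{ts}$ be the $p\times p$ block of $M$ for the tasks $t,s$. Let $M^{tt}/p=U_t\Sigma_tV_t^\top$ be a singular value decomposition, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. We claim that
$$\sum_i\min\{\sigma_i,\varepsilon_0/D\}\ge\varepsilon_0 .$$
If $\sigma_D\ge\varepsilon_0/D$, the first $D$ terms suffice. Otherwise the terms with $i>D$ are not truncated, and Lemma~\ref{lem:tail} applies.

Hence there is a diagonal matrix $P_t$, with entries in $[0,1]$, such that $P_t\Sigma_t$ has trace $\varepsilon_0$ and entries at most $\varepsilon_0/D$. Let $B$ be the matrix with blocks
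$$B^{ts}=P_tU_t^\top(M^{ts}/p)V_s .$$
It has rank at most $n$ and trace $T\varepsilon_0$. Furthermore $\|B^{tt}\|_F^2\le\varepsilon_0^2/D$, and $\|B^{ts}\|_F\le\|M^{ts}\|_F/p\le a$ for $s\ne t$. Lemma~\ref{lem:trace} yields
$$T^2\varepsilon_0^2\le n\,(T\varepsilon_0^2/D+T^2a^2),$$
so that $n\ge\frac12\min\{TD,\ \varepsilon_0^2/a^2\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

With $\Lambda$ as in Lemma~\ref{lem:cross}, suppose that the parameters satisfy
\begin{equation}\label{conds}
d^h\ge\frac4b,\qquad Qd^h\ge\frac{4\Lambda}a,\qquad N\ge\frac{6\Lambda\log T}a+\frac{16\,dh\log p}b .
\end{equation}

\subsubsection{Study of $\gamma_{BG}$}
Fix $j\ne j'$. By \eqref{symbol}, the predictors $(j,t)$ and $(j',t)$ agree at a leaf exactly when $g_j=g_{j'}$ at all its strict ancestors. This condition does not involve $t$. The number of agreements is thus a sum of $N_0$ independent copies of the variable $Z$ of Lemma~\ref{lem:same}. Since $N_0\le bN/4$, it exceeds $bN$ with probability at most
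$$e^{2\lambda N_0-\lambda bN}\le e^{-bN/(8dh)}\le p^{-2}.$$
By \eqref{agree} and a union bound over the pairs of groups, $P(\gamma_{BG}>b)<1/2$.

\subsubsection{Study of $\gamma_{BT}$}
Fix $t\ne t'$ and put $\Delta=s_t-s_{t'}$. These labels are independent and uniform. The predictors $(j,t)$ and $(j',t')$ agree at the leaf $v_h$ exactly when
$$\Delta(v_0)=0\quad\text{and}\quad\Delta(v_i)=g_{j'}(v_{i-1})-g_j(v_{i-1})\ \text{ for } 1\le i\le h .$$
The value required of $\Delta$ is the same for all the children of a given vertex. By induction from the leaves, the number of agreements is at most
$$H=\sum_{v\text{ root}}\I\{\Delta(v)=0\}\,V(v),$$
simultaneously for all $j,j'$, including $j=j'$.

The variable $V(v)$ is independent of $\Delta(v)$, and different trees are independent. By Lemma~\ref{lem:cross},
$$E\,2^{H/\Lambda}\le(1+1/Q)^{N_0}\le2^{2N_0/Q}.$$
Since $N_0/Q\le aN/(4\Lambda)$, we get
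$$P(H>aN)\le2^{-aN/(2\Lambda)}\le2^{-3\log T}\le T^{-2}.$$
A union bound over the pairs of tasks gives $P(\gamma_{BT}>a)<1/2$. So both requirements hold with positive probability.

\subsubsection{End of the proof}
Put $L=\log(1/b)$ and $\zeta=\sqrt{L\log L}$, and let $d$ be the least power of two with $d\ge e^\zeta$. Then choose $h$, $Q$ and $N_0$, in this order, as small as \eqref{conds} allows. This gives
$$d^h\le\frac{4d}b,\qquad Qd^h\le\frac{8(\Lambda+d)}a,\qquad N\le22(\Lambda+dh)\Big(\frac{\log T}a+\frac{\log p}b\Big).$$
For the last bound, rounding $N$ to a multiple of $d^h$ adds at most $4d/b\le6d\log p/b$. Therefore
$$n=NQd^h\le176\,(\Lambda+dh)^2\Big(\frac{\log T}{a^2}+\frac{\log p}{ab}\Big).$$
Finally, $d\le2e^\zeta$ and $h\le1+(L+\log4)/\zeta$, so $\log\Lambda\le Ch\log L\le C'\zeta$. The factor in front is thus at most $K(b)$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

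Put $n=\rank M$ and $U=\min\{k,T\mu/b^2\}$. We first show that
\begin{equation}\label{two}
n\ge c\min\{U,1/a^2\}\qquad\text{and}\qquad n\ge c\min\{U,\mu/(ab)\}.
\end{equation}
If $p<b^{-2}$, then $b^2/T\le1/k$, and \eqref{welch} gives $n\ge\frac13\min\{k,1/a^2\}$. This implies both bounds, since $\mu\le3$ and $ab\ge a^2$. If $p\ge b^{-2}$, take $m=\lfloor\log p/(2\log(1/b))\rfloor\ge1$. Then $\mu\le5m$, and \eqref{two} follows from Propositions~\ref{prop:flat} and~\ref{prop:product}.

Next we show that
\begin{equation}\label{three}
n\ge c\min\{U,\mu'/a^2\}.
\end{equation}
If $T<a^{-2}$, then $\mu'\le3$ and this follows from \eqref{two}. Otherwise, consider the $T\times T$ submatrix of $M$ indexed by one group. It has unit diagonal, and its other entries are bounded by $a$. Apply Proposition~\ref{prop:product} to it with a single task, replacing $(p,b)$ by $(T,a)$. This gives $n\ge\mu'/(150a^2)$.

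Since $\min\{U,x+y\}\le\min\{U,x\}+\min\{U,y\}$ for $x,y\ge0$, the theorem follows from \eqref{two} and \eqref{three}. \qed

\subsection{Proof of Theorem~\ref{th:est}}

We use the standard duality argument of optimal recovery. Let $v\in\ker X$ and $s>0$. The law of $Y$ is the same for $\beta=0$ and for $\beta=sv$, so
$$s|v_\ell|\le E|\hat\beta_\ell-sv_\ell|+E|\hat\beta_\ell|\le s\|v\|_{(\ell)}+2\rho .$$
Letting $s\to\infty$ gives $|v_\ell|\le\|v\|_{(\ell)}$ on $\ker X$. By the Hahn--Banach theorem, the form $v\mapsto v_\ell$ extends from $\ker X$ to a linear form $\varphi_\ell$ on $\R^k$ with $|\varphi_\ell(v)|\le\|v\|_{(\ell)}$.

Define $M$ by $(Mv)_\ell=v_\ell-\varphi_\ell(v)$. Evaluation on the coordinate vectors shows that $M$ is admissible. It vanishes on $\ker X$, so $\rank M\le n$, and Theorem~\ref{th:lower} applies. \qed

\subsection{Proof of the corollaries}

\subsubsection{Corollary~\ref{cor:tau}}
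Apply \eqref{welch} with $a=\gamma_{BT}$ and $b=\gamma_{BG}$. It gives
$$(\tau^*)^2\ge r^*\ge T/n-1/p\ge1/n .$$
Now take $b=\tau^*$ and $a=\tau^*/T$, so that $\Gamma$ is admissible and $p\ge n\ge b^{-2}$. In Proposition~\ref{prop:product} we have $S\ge T/3$, and we may take
$$m=\Big\lfloor\frac{\log p}{2\log(1/b)}\Big\rfloor\ge\frac{\log p}{4\log(1/b)}\ge\frac{\log p}{2\log n}.$$
This proves the lower bound. For the upper bound, use the multi-task design with $\lfloor n/T\rfloor\ge n/(2T)$ observations per task, completed by rows of zeros. \qed

\subsubsection{Corollary~\ref{cor:r}}
If $r^*\le\nu^2$, then $\Gamma$ is admissible for $a=\nu/\sqrt T$ and $b=\nu$. Inequality \eqref{welch} gives $n\ge T/(3\nu^2)$. Proposition~\ref{prop:product}, with $S\ge\sqrt T/3$, gives
$$n\ge\frac{\sqrt T\log p}{360\,\nu^2\log(1/\nu)}.$$
Conversely, take $a=\nu/\sqrt{2T}$ and $b=\nu/\sqrt2$, so that $Ta^2+b^2=\nu^2$ and $T\le a^{-2}$. The two upper bounds follow from \eqref{lines} and Theorem~\ref{th:upper}. \qed

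\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:same}}

Let $Z_i$ be the variable $Z$ for a tree of depth $i$, and put $f_i=\log Ee^{\lambda Z_i}$. Then $f_0=\lambda$. Conditioning on the state of the root gives
$$e^{f_{i+1}}=1+(e^{df_i}-1)/d .$$
We show by induction that $f_i\le\lambda(1+i/h)$ for $i\le h$. If this holds for some $i<h$, then $0\le df_i\le2d\lambda\le1$. Since $e^x-1\le x+x^2$ on $[0,1]$,
$$f_{i+1}\le f_i+df_i^2\le f_i+4d\lambda^2=f_i+\lambda/h .$$
Hence $f_h\le2\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:cross}}

Put $\kappa=\log_2(ed)\ge1$. We show that $E\,2^{V(v)/\kappa^i}\le2$ when $v$ is at height $i$ above the leaves. This is clear for $i=0$.

Let $v$ have height $i+1$. The variables $\Delta(u)$ and $V(u)$, for the $d$ children $u$ of $v$, are all independent, because $V(u)$ depends only on the labels strictly below $u$. Bounding the maximum over $z$ by a sum, we get
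$$E\,2^{V(v)/\kappa^i}\le\sum_{z\in\Z_d}\prod_uE\,2^{\I\{\Delta(u)=z\}V(u)/\kappa^i}\le d\,(1+1/d)^d\le ed=2^\kappa .$$
Jensen's inequality for the concave function $x\mapsto x^{1/\kappa}$ completes the induction. \qed

\subsection{Proof of Lemma~\ref{lem:trace}}

The number $|\tr A|$ is at most the sum of the singular values of $A$, and at most $D$ of them are nonzero. The Cauchy--Schwarz inequality gives the first claim.

Write $A_{ij}=\langle y_i,x_j\rangle$ with vectors of $\R^D$. Then $A_{ij}^m$ is the value at $x_j$ of the polynomial $\langle y_i,\cdot\rangle^m$, so the rank of $(A_{ij}^m)$ is bounded by \eqref{dim}. Change the signs of its rows to make the diagonal nonnegative, and apply the first claim. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

We compress the tail of the singular value decomposition by a random projection, in the manner of \citet{JL}. Only one moment of the error is controlled, so no union bound over the entries is needed.

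Put $\varepsilon=\sum_{i>D}\sigma_i$. The decomposition gives $A_{ij}=L_{ij}+\langle y_i,x_j\rangle$, where
$$\rank L\le D\qquad\text{and}\qquad\sum_i\|y_i\|^2=\sum_i\|x_i\|^2=p\varepsilon .$$
By Markov's inequality, the set $\mathcal I=\{i:\ \|x_i\|^2+\|y_i\|^2\le4\varepsilon\}$ has cardinality $p'\ge p/2$. Let $\xi_1,\dots,\xi_D$ be independent standard Gaussian vectors, and put
$$A'_{ij}=L_{ij}+\frac1D\sum_{l=1}^D\langle\xi_l,y_i\rangle\langle\xi_l,x_j\rangle,\qquad i,j\in\mathcal I .$$
Then $\rank A'\le2D$ and $EA'_{ij}=A_{ij}$.

Each product in the sum is sub-exponential, with norm at most $C\|y_i\|\|x_j\|\le4C\varepsilon$. We use the moment form of Bernstein's inequality, obtained by integrating the tail bound in \citet[Theorem~2.8.1]{Vershynin}. It states that an average of $D$ independent centered variables with sub-exponential norm at most $\omega$ has $L^r$ norm at most $C\omega(\sqrt{r/D}+r/D)$, for $r\ge1$.

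Take $r=2m$. Since $2m/D\le400b^2$ and $b\le1/10$, there is an absolute constant $C_0$ such that
$$\|A'_{ij}-A_{ij}\|_{L^{2m}}\le C_0\,\varepsilon b .$$
Set $\varepsilon_0=1/(2C_0)$, and suppose that $\varepsilon<\varepsilon_0$. Then $E(A'_{ij})^{2m}\le(3b/2)^{2m}$ for $i\ne j$. On the diagonal, since $2p'\ge b^{-2m}$,
$$E(A'_{ii})^{2m}\le(3/2)^{2m}\le2p'(3b/2)^{2m}.$$
Hence $E\sum_{i,j}(A'_{ij})^{2m}\le3p'^2(3b/2)^{2m}$. On the other hand, Jensen's inequality gives $E(\sum_i|A'_{ii}|^m)^2\ge p'^2$. Taking expectations in Lemma~\ref{lem:trace}, we obtain
$$1\le3\Big[\frac{9e}4\,b^2\Big(1+\frac{2D}m\Big)\Big]^m\le3\Big[\frac{9e}4\cdot\frac3{100}\Big]^m<1 .$$
This contradiction shows that $\varepsilon\ge\varepsilon_0$. \qed

\end{document}
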